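# Fading Versus Dwell Time: The Plug-and-Play Gain of Dual Splitting for Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dual splitting algorithm DuSPA of Xu, Zhu, Soh and Xie recovers after a generator is unplugged and reconnected. We ask how far such events can drive it if they never stop. We consider $m$ agents with scalar decisions on a fixed undirected network. The algorithm starts at a solution, and the convex composite costs change arbitrarily, provided that every instantaneous problem has a primal-dual solution within $\delta$ of the start. We show that the iterates stay bounded. However, on a family of networks of maximum degree three with small constant weights, an allocation can move by $2^{\Omega(m)}\delta$, whatever dwell time is imposed between events. We then study a local modification, called fading, in which each agent averages its last $N$ update maps. For $N$ polynomial in the commute time of the network, the gain becomes polynomial in that time. We characterize its limit as $N\to\infty$ on every network. On vertex-transitive networks the limit is exactly $m-1$. No strong convexity, error bound or bounded domain is assumed.

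**Index Terms**—Splitting methods, resource allocation, plug-and-play, switched systems, hitting times.

## I. INTRODUCTION

A distributed dispatch algorithm keeps running while generators, storage units and loads come and go. Xu *et al.* [1] proposed the dual splitting algorithm DuSPA and proved that it converges for fixed convex composite costs. They illustrated its plug-and-play ability by simulating one outage and one reconnection. Convergence for each fixed configuration does not settle what happens under repeated events. The update maps are merely nonexpansive and have different fixed points, so every event may leave an error that the next one enlarges.

Most guarantees for changing costs use curvature to remove these errors. Hendrickx and Rabbat [2] proved stability of decentralized gradient descent under replacements of smooth, strongly convex costs. Monnoyer de Galland *et al.* [3] treated resource allocation for that class, and Doan [4] considered quadratic costs in open networks. The analysis of open ADMM by Deplano *et al.* [5] requires a uniform contraction toward the solution set. For general convex costs, Simonetto [6] bounded fixed-point residuals under boundedness assumptions on the operators, and Hsieh *et al.* [7] bounded a running loss. These results do not bound the excursion of DuSPA uniformly over convex costs.

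A separate literature concerns projections applied in arbitrary order. Meshulam [8] proved that relaxed projections onto finitely many affine subspaces have bounded orbits. Bauschke and Tung [9] extended this to polyhedra and showed that it fails for general convex sets. Vladimirov *et al.* [10] and Güntürk and Thao [11] proved finite-length results for related linear iterations. These works concern projections or linear maps. They do not describe how the bound scales with a network, or how it can be reduced.

In this paper, we study the *plug-and-play gain*, which is the worst ratio between the excursion of an allocation and the excursion of the optimum. Throughout, decisions are scalar, the network is fixed and undirected, and the stepsizes satisfy the condition of [1, Th. 5]. Our contributions are as follows.

1) We introduce a faded version of DuSPA that needs no extra communication. Its gain at bus $i$ tends, at an explicit rate in the window length, to a network constant $\Gamma_i$ with
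$$m-1\le\Gamma_i\le m-1+\gamma\tau\,(t_{\max}-t_i).$$
Here $\gamma,\tau$ are the stepsizes and $t_i$ is the mean hitting time of bus $i$. A corresponding upper bound holds for unmodified DuSPA with ramp-limited data. The proof uses the potential introduced by Coppersmith, Tetali and Winkler [12] for adversarially scheduled random walks.

2) We show that waiting between events cannot replace fading. The gain of unmodified DuSPA is always finite, but it can be exponential in $m$ under every dwell time. On a family of weighted paths it is $m^{\Theta(m)}$.

*Notations:* We write $x_{i,k}$ for the $i$-th entry of $x_k$, $\bar x$ for the mean of the entries of $x$, and $e_i$ for the $i$-th unit vector. The Euclidean norm is $\|\cdot\|$, and $\|x\|_A^2=x^TAx$. The pseudoinverse of $A$ is $A^+$. For a state, the superscript $+$ denotes its value after one step. Positive constants $c,C,C_0,\dots$ depend only on the parameters $\beta,\gamma,\tau,L_f$ introduced below, and $c,C$ may change from line to line.

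## II. PROBLEM, ALGORITHM AND ASSUMPTIONS

### A. A Motivating Example

Let $z_i$ be the net injection of bus $i$, which carries a load $l_i$. While its generator is connected, $z_i+l_i$ lies in a capacity interval. When the generator is unplugged, $z_i=-l_i$. Economic dispatch with plug-and-play is thus an instance of the problem sequence
$$\min_{z\in\mathbb R^m}\ \sum_{i=1}^m f_{i,k}(z_i)+g_{i,k}(z_i)\quad\text{s.t. }\mathbf 1^Tz=0,\qquad k=0,1,\dots,\tag{1}$$
where $m\ge2$.

*Assumption 1:* Every $g_{i,k}$ is proper, closed and convex on $\mathbb R$. Every $f_{i,k}$ is convex with an $L_f$-Lipschitz derivative, where $L_f>0$.

We call a bus *free* if $f_i=g_i=0$, and *pinned at $s$* if $f_i=0$ and $g_i$ is the indicator of $\{s\}$.

### B. Communication Network Model

*Assumption 2:* The weight matrix $W=(w_{ij})$ is symmetric, nonnegative and stochastic, its graph is connected, and $W\succeq\beta I$ for some $\beta\in(0,1)$. The stepsizes $\gamma,\tau>0$ satisfy $\gamma<\beta/(L_f\beta+\tau)$.

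For $\beta=\lambda_{\min}(W)$ this is the stepsize condition of [1, Th. 5]. Put $\varepsilon=\gamma\tau$, $L=I-W$ and
$$t_i=mL^+_{ii},\qquad t_{\max}=\max_it_i,\qquad h=m\max_{i,j}\|e_i-e_j\|^2_{L^+},\qquad B=\sqrt m\,h.$$
For the random walk with transition matrix $W$, $t_i$ is the mean hitting time of $i$ from a uniform start and $h$ is the largest commute time [13].

We have $h\ge2m$ because $L\preceq I$. Since $e_i-\mathbf 1/m$ is an average of the vectors $e_i-e_j$, we also have $t_i\le h$. Therefore, for $x\in\mathbb R^m$ and $y\in\mathbf 1^\perp$,
$$|x_i-\bar x|\le\sqrt{h/m}\,\|x\|_L,\qquad \|y\|\le\|y\|_{L^+}\le\sqrt{h/m}\,\|y\|_1\le\sqrt h\,\|y\|.\tag{2}$$

### C. Algorithm Development

The state is $p=(x,y,z)\in\mathbb R^m\times\mathbf 1^\perp\times\mathbb R^m$. Define, coordinatewise,
$$F_k(z,\hat x)=\operatorname{prox}_{\gamma g_k}\big(z-\gamma\nabla f_k(z)+\gamma\hat x\big),$$
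and set $F_k=F_0$ for $k<0$.

**Algorithm 1** (DuSPA with fading window $N\ge1$)
$$\begin{aligned}
x_{k+1}&=Wx_k+\tau(y_k-z_k),\\
y_{k+1}&=y_k-\tau^{-1}Lx_{k+1},\\
z_{k+1}&=\frac1N\sum_{l=k-N+1}^{k}F_l(z_k,\hat x_{k+1}),\qquad \hat x_{k+1}=2x_{k+1}-x_k.
\end{aligned}\tag{3}$$

For $N=1$ this is DuSPA [1, Eq. (14)], whose one-step map we denote by $T_k$. In general the one-step map is $S_k=\frac1N\sum_{l=k-N+1}^kT_l$.

*Remark 1:* Fading is local, and it coincides with DuSPA once the data have been constant for $N$ steps. Its cost is that new limits are fully enforced only after those $N$ steps. Averaging proximal maps is the operation behind the proximal average [14].

We use the norm of [1],
$$\|p\|_H^2=\|x\|_W^2+\tau^2\|y\|_{L^+}^2-2\tau\langle x,z\rangle+\tfrac\tau\gamma\|z\|^2.$$
Since $\varepsilon<\beta$, it lies between $c$ and $C$ times $\|x\|^2+\|y\|^2_{L^+}+\|z\|^2$. The fixed points of $T_k$ are the triples $(\lambda\mathbf 1,z,z)$ for which $(\lambda,z)$ is a KKT pair of (1).

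### D. The Plug-and-Play Gain

*Assumption 3:* Problem $k$ has a KKT pair $(\lambda_k,z_k^*)$, and
$$\sup_k\|z_k^*-z_0^*\|_\infty+2\gamma\sup_k|\lambda_k-\lambda_0|\le\delta.$$
With $p_k^*=(\lambda_k\mathbf 1,z_k^*,z_k^*)$, the algorithm starts at $p_0=p_0^*$.

The *gain* $G_i(N)$ is the least $G\in[0,\infty]$ such that
$$\sup_k|z_{i,k}-z_{i,0}|\le G\delta$$
for all $\delta>0$ and all data satisfying Assumptions 1 and 3. Translating the variables and adding a linear term to the costs, we take $p_0=0$ in all proofs.

## III. GAIN ANALYSIS UNDER FADING

We show that a slowly moving trajectory is confined by a noisy Gauss–Seidel process, and that fading forces a confined trajectory to move slowly.

### A. Basic Lemmas

Lemma 1 is the usual averagedness of primal-dual splitting (cf. [1], [15]). Lemmas 2 and 3 identify the Gauss–Seidel process and bound its range. Lemmas 4 and 5 bound position by speed and speed by position.

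*Lemma 1 (Averagedness):* Under Assumptions 1 and 2, each map $T\in\{T_k,S_k\}$ satisfies
$$\|Tp-Tp'\|_H^2\le\|p-p'\|_H^2-\tfrac12\|(p-Tp)-(p'-Tp')\|_H^2.\tag{4}$$

*Proof:* See Appendix A. ■

Inequality (4) says that $T=\frac13I+\frac23T'$ with $T'$ nonexpansive. In particular, the iterates of $T$ converge to a fixed point whenever one exists [16].

Define
$$P=\varepsilon(L+\varepsilon I)^{-1}=\int_0^\infty\varepsilon e^{-\varepsilon t}e^{-tL}\,dt,\qquad K=I-P,\qquad \mu_j=Ke_j/K_{jj}.$$
The matrix $P$ is symmetric and stochastic, with positive entries. The matrix $K$ is positive semidefinite with kernel $\operatorname{span}\{\mathbf 1\}$, so its proper principal submatrices are positive definite.

*Lemma 2 (Slow Variable):* Let $\zeta=Kz+Py-\gamma Kx\in\mathbf 1^\perp$. For a step of (3), put $q=\hat x-(z^+-z)/\gamma$. Then
$$\zeta^+=\zeta-\gamma Kq,\tag{5}$$
$$\|y^+-z^+\|+\|x^+\|_L+\|\zeta^+-z^+\|\le C\|p^+-p\|_H.\tag{6}$$

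*Proof:* Since $PL=\varepsilon K$,
$$\zeta^+-\zeta=\gamma K(2x^+-x-q)-\gamma Kx^+-\gamma K(x^+-x)=-\gamma Kq.$$
The first two lines of (3) give $W(x^+-x)=\tau(y^+-z)$ and $\|x^+\|_L=\tau\|y^+-y\|_{L^+}$. These bound the first two terms of (6). For the third, use $\zeta-z=P(y-z)-\gamma Kx$ and $K^2\preceq L/\varepsilon$. ■

We call $(0,z,z)$, with $z\in\mathbf 1^\perp$, the *rest state* $z$. At a rest state $\zeta=z$.

Suppose that the system is at the rest state $z$, that all buses have been free for $N$ steps, and that bus $j$ is then pinned at $s$. Free buses have $q_i=0$, so by (5) the vector $\zeta$ moves only along $\mu_j$. The iterates converge to a fixed point, which is a rest state with $j$-th entry $s$. The limit is therefore
$$R_j^s(z)=z-(z_j-s)\mu_j.\tag{7}$$
Writing $z=Ku$, this is a Gauss–Seidel step: it changes $u_j$ so that $(Ku)_j=s$.

Let $\Omega$ be the closed convex hull of all vectors obtained from $0$ by finitely many maps $R_j^s$ with $|s|\le1$. It is symmetric about $0$ and invariant under these maps. Define
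$$\Gamma_i=\sup_{\zeta\in\Omega}\zeta_i.$$

*Lemma 3 (Range of the Relaxation):* We have
$$m-1\le\Gamma_i\le m-1+\varepsilon(t_{\max}-t_i),\tag{8}$$
and $\|\zeta\|+\|\zeta\|_{L^+}\le CB$ for all $\zeta\in\Omega$.

*Proof:* Apply the maps $R_j^s$ with $s=-1$ cyclically over $j\ne i$. This is Gauss–Seidel for a positive definite system, so $\zeta_j\to-1$ for $j\neq i$ and $\zeta_i\to m-1$.

For the upper bounds, note that $K^+=I-\mathbf 1\mathbf 1^T/m+\varepsilon L^+$. Set
$$\Phi_{ij}=m\big(\max_lK^+_{ll}-K^+_{ij}\big),$$
which is the potential of [12] for the chain $P$. It is symmetric and satisfies
$$0\le\Phi_{ij}\le Ch,\qquad \Phi_{ii}=\varepsilon(t_{\max}-t_i),\qquad K\Phi=\mathbf 1\mathbf 1^T-mI.$$
Write $\zeta=Ku$, starting from $u=0$. The inequalities $|u_i-u_j|\le\Phi_{ij}$ are preserved by every step. Indeed, after a step at $i$, for $j\ne i$,
$$K_{ii}|u_i-u_j|=\Big|s+\sum_{l\ne i}P_{il}(u_l-u_j)\Big|\le1+\sum_{l\ne i}P_{il}\Phi_{lj}=K_{ii}\Phi_{ij}.$$
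It follows that
$$\zeta_i=\sum_jP_{ij}(u_i-u_j)\le(P\Phi)_{ii}=\Phi_{ii}+m-1$$
and
$$\|\zeta\|^2+\varepsilon\|\zeta\|_{L^+}^2=u^TKu\le\|u-u_1\mathbf 1\|^2\le Cmh^2.$$
Both bounds pass to the closed convex hull. ■

*Lemma 4 (Confinement):* Suppose Assumptions 1–3 hold. Fix $N\ge1$ and $n\ge0$, and let $r=\max_{k\le n}\|p_{k+1}-p_k\|_H$. Then, for $k\le n+1$,
$$|z_{i,k}|\le\Gamma_i(\delta+Cr),\qquad|\bar x_k|\le C(\delta+\sqrt h\,r),\qquad\|p_k\|_H\le CB(\delta+r).\tag{9}$$

*Proof:* We first derive a sign condition. Fix a step $k\le n$ and a bus $i$, and omit both indices. Scalar proximal maps are nondecreasing and nonexpansive, and $F_l(z_l^*,\lambda_l)=z_l^*$. Hence there are secant slopes $a_l\in[0,L_f]$ and $b_l\in[0,1]$ with
$$F_l(z,\hat x)-z_l^*=b_l\big[(1-\gamma a_l)(z-z_l^*)+\gamma(\hat x-\lambda_l)\big].\tag{10}$$
Let $\operatorname{av}$ denote the average over the window. Put $\tilde\lambda=\operatorname{av}\lambda_l$, which is the same for all buses. Averaging (10) and substituting $\gamma\hat x=\gamma q+z^+-z$ gives
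$$\gamma(\operatorname{av}b_l)(q-\tilde\lambda)=\operatorname{av}\Big[(1-b_l)\big(z^+-z_l^*+\gamma(\tilde\lambda-\lambda_l)\big)+\gamma a_lb_l(z-z_l^*)\Big].$$
If $z,z^+<-\delta$, the right side is nonpositive, and it is negative unless every $b_l=1$. Thus $\operatorname{av}b_l>0$ and $q\le\tilde\lambda$. With the symmetric statement, we obtain
$$q_i>\tilde\lambda\Rightarrow\max(z_i,z_i^+)\ge-\delta,\qquad q_i<\tilde\lambda\Rightarrow\min(z_i,z_i^+)\le\delta.\tag{11}$$

We next confine $\zeta$. Let $\nu$ be the gauge of $\Omega$. It is a norm on $\mathbf 1^\perp$, because $\Omega$ is bounded and contains all $\pm\mu_j$. By (5), the segment from $\zeta_k$ to $\zeta_{k+1}$ has direction
$$-\gamma\sum_i(q_i-\tilde\lambda)K_{ii}\,\mu_i.\tag{12}$$
By (6), every point $\zeta$ of the segment is within $Cr$ of both $z_k$ and $z_{k+1}$.

Put $\delta'=\delta+Cr$, and suppose $\sigma=\nu(\zeta)>\delta'$. If $q_i>\tilde\lambda$, then $\zeta_i+\sigma>0$ by (11). Moreover,
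$$\zeta-(\zeta_i+\sigma)\mu_i=R_i^{-\sigma}(\zeta)\in\sigma\Omega.$$
So the directional derivative of $\nu$ at $\zeta$ along $-\mu_i$ is nonpositive. If $q_i<\tilde\lambda$, the same holds along $\mu_i$. Directional derivatives of a convex function are sublinear, so the derivative along (12) is nonpositive.

Thus $\nu$ cannot increase while it exceeds $\delta'$. Since $\zeta_0=0$, we get $\zeta_k\in\delta'\Omega$ for $k\le n+1$. Together with (6) and $\Gamma_i\ge1$, this proves the first bound in (9).

We now bound the price. Suppose $\hat x_i>C_1(\delta+r)$ with $C_1$ large. Then $q_i>\tilde\lambda$, so $z_i\ge-\delta-Cr$ by (11). Every bracket in (10) is then nonnegative, which gives $z_i^+\ge\operatorname{av}z^*_{i,l}$.

By (2) and (6), every entry of $\hat x_{k+1}$ is within $C\sqrt h\,r$ of $\bar x_{k+1}$. Consequently, $\bar x_{k+1}>C_2(\delta+\sqrt h\,r)$ implies $\mathbf 1^Tz_{k+1}\ge0$. On the other hand, (3) gives
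$$\bar x_{k+1}=\bar x_k-\tfrac\tau m\mathbf 1^Tz_k.\tag{13}$$
Hence $\bar x$ cannot increase while above this threshold, and one step changes it by at most $Cr$. The lower bound is symmetric.

Finally, we have
$$\|x_k\|\le C\sqrt m(\delta+\sqrt h\,r),\qquad \|z_k\|\le\|\zeta_k\|+Cr,\qquad \|y_k\|_{L^+}\le\|\zeta_k\|_{L^+}+C\sqrt h\,r.$$
Lemma 3 now gives the last bound in (9). ■

*Lemma 5 (Speed Bound):* Let $p_{k+1}=S_kp_k$ with $S_0p_0=p_0$. Suppose that $\|S_kp_k-S_{k-1}p_k\|_H\le\rho$ for $1\le k\le n$, and $\|p_k\|_H\le\Lambda$ for $k\le n+1$. Then $r=\max_{k\le n}\|p_{k+1}-p_k\|_H$ satisfies
$$r^3\le640\rho\Lambda^2.$$

*Proof:* We may assume $\rho>0$. Since $r\le2\Lambda$, we may also assume $\rho\le r$. Put $v_k=p_{k+1}-p_k$, and decrease $n$ if necessary so that $\|v_n\|_H=r$.

The vector $\tilde v=S_kp_{k+1}-p_{k+1}$ is within $\rho$ of $v_{k+1}$. By (4), $\|\tilde v-v_k\|_H^2\le2(\|v_k\|_H^2-\|\tilde v\|_H^2)$. Therefore, for $k<n$,
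$$\|v_{k+1}-v_k\|_H^2\le4\big(\|v_k\|_H^2-\|v_{k+1}\|_H^2\big)+8r\rho+2\rho^2.$$
Sum over $n-l\le k<n$. The telescoping part is nonpositive, so the Cauchy–Schwarz inequality gives $\|v_n-v_{n-l}\|_H\le l\sqrt{10r\rho}$.

This is at most $r/2$ for $l\le l_0=\lfloor\sqrt{r/(40\rho)}\rfloor$. Since $v_0=0$, we must have $l_0<n$. Projecting the last $l_0+1$ steps on $v_n$ yields
$$2\Lambda\ge\|p_{n+1}-p_{n-l_0}\|_H\ge(l_0+1)\frac r2\ge\frac r2\sqrt{\frac r{40\rho}}.\qquad■$$

### B. Main Result

*Theorem 6:* Suppose Assumptions 1–3 hold.

(a) For every $N\ge1$, $G_i(N)\ge\Gamma_i$. If $N\ge C_0B^3$, then
$$G_i(N)\le\big(1+CBN^{-1/3}\big)\Gamma_i,\qquad\sup_k\|p_{k+1}-p_k\|_H\le CBN^{-1/3}\delta.\tag{14}$$
Hence $\lim_{N\to\infty}G_i(N)=\Gamma_i$, which satisfies (8). The limit equals $m-1$ at every bus with $t_i=t_{\max}$, and thus at every bus of a vertex-transitive weighted network.

(b) Let $N=1$, and suppose the data are ramp-limited in the sense that
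$$\|F_k(z_k,\hat x_{k+1})-F_{k-1}(z_k,\hat x_{k+1})\|\le\rho\quad\text{for all }k\ge1.\tag{15}$$
Then, for every $\theta\in(0,1]$,
$$\sup_k|z_{i,k}-z_{i,0}|\le\Gamma_i\big((1+\theta)\delta+C\theta^{-2}B^2\rho\big).\tag{16}$$

*Proof:* A configuration with one bus pinned at $s\in[-1,1]$ and the others free has a KKT pair with $\lambda=0$ and $\|z^*\|_\infty\le1$. Alternate long phases of such configurations with phases of $N$ steps in which all buses are free. By (7) and nonexpansiveness, this approximates any finite composition of the maps $R_j^s$ to any accuracy, with $\delta=1$. Thus $G_i(N)\ge\Gamma_i$.

For the upper bounds, fix $n$ and let $r$ be as in Lemma 4. We may take $\Lambda=CB(\delta+r)$ in Lemma 5.

In case (a), (2) gives $\|p_l^*\|_H\le CB\delta$. Hence $\|T_lp_k\|_H\le\|p_k\|_H+2\|p_l^*\|_H\le C\Lambda$. Since $S_k-S_{k-1}=(T_k-T_{k-N})/N$, Lemma 5 applies with $C\Lambda/N$ in place of $\rho$. It gives
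$$r\le CBN^{-1/3}(\delta+r).$$
For $N\ge C_0B^3$ the coefficient is at most $1/2$, so $r\le2CBN^{-1/3}\delta$. As $n$ is arbitrary, (9) gives (14).

In case (b), Lemma 5 gives $r^3\le C\rho B^2(\delta+r)^2$. Let $C'$ be the constant in the first bound of (9). Either $C'r\le\theta\delta$, or $\delta+r\le Cr/\theta$ and hence $r\le C\theta^{-2}B^2\rho$. In both cases (9) gives (16). ■

*Remark 2:* Scalar decisions are a notational convenience in [1], but here they are essential. Take two buses with decisions in $\mathbb R^2$. Keep bus 2 free and constrain bus 1 to a line. In rotated coordinates the iteration decouples, and by (7) a long phase moves $z_1$ to its projection on the line. Choose each line parallel to the current $z_1$ and at distance one from the origin. Every problem has a solution with $\|z_1^*\|=1$ and zero price, yet each phase adds one to $\|z_1\|^2$. The gain is then infinite for every $N$.

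## IV. GAIN ANALYSIS UNDER ABRUPT SWITCHING

In this section $N=1$. We say that the data have *dwell time* $D$ if every configuration is kept for at least $D$ iterations.

### A. Basic Lemmas

Lemma 7 shows that an abruptly imposed one-sided limit causes an overshoot which is never undone. Lemma 8 chains such overshoots, in the manner of a voltage multiplier. Lemma 9 bounds the total effect. Let $d=\max_iL_{ii}$.

*Lemma 7 (Overshoot):* There is a constant $d_0>0$ such that the following holds if $d\le d_0$. Start at a rest state $z$ with $z_n\ne0$. Constrain bus $n$ to the closed half-line that ends at $0$ and does not contain $z_n$, with $f_n=0$. Keep the other buses free. Then DuSPA converges to the rest state
$$O_n(z)=z-\omega_nz_n\mu_n,\qquad2-C\sqrt d\le\omega_n<2,$$
where $\omega_n$ does not depend on $z$.

*Proof:* Translation by the rest state $z-z_n\mu_n$, whose $n$-th entry is zero, commutes with the iteration. By scaling and symmetry we may therefore assume $z=\mu_n$, with constraint $z_n\le0$.

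By (5), the limit is $(1-\omega_n)\mu_n$, where
$$\omega_n=\gamma K_{nn}\sum_{k\ge0}q_{n,k},\qquad q_{n,k}\ge0.$$
The origin is a fixed point and the initial state is not. So (4) gives $|1-\omega_n|<1$.

For the lower bound, consider instead the trajectory with bus $n$ pinned at $0$. The two trajectories agree as long as the pinned one has $q_{n,k}\ge0$. Let $A=L+\varepsilon(I-e_ne_n^T)$. Then $0\prec A\prec I$, so we can write $A=\sin^2\varphi$ for a symmetric matrix $\varphi$ with spectrum in $(0,\pi/2)$.

Along the pinned trajectory, (3) gives $x_0=x_1=0$, $x_2=\tau e_n$, and $x_{k+2}=(I-A)\hat x_{k+1}$ for $k\ge1$. Solving this recurrence, for $k\ge1$ and $M\ge2$,
$$\hat x_{k+1}=\tau\,\frac{\cos^{k-2}\varphi\,\sin((k+1)\varphi)}{\sin\varphi}\,e_n,\qquad\sum_{k=1}^{M-1}\hat x_{k+1}=\tau\,\frac{I-\cos^{M-2}\varphi\,\cos(M\varphi)}{\sin^2\varphi}\,e_n.\tag{17}$$
Also $q_{n,0}=1/\gamma$, and $q_{n,k}=e_n^T\hat x_{k+1}$ for $k\ge1$.

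The least eigenvalue $\sin^2\varphi_1$ of $A$ is at most $A_{nn}=L_{nn}\le d$. The other eigenvalues are at least $\varepsilon$, because $A$ is a rank-one perturbation of $L+\varepsilon I$. Hence the squared projection of $e_n$ on their eigenspaces is at most $d/\varepsilon$.

Take $M=\lfloor\pi/\varphi_1\rfloor-1$. Then $\pi-2\varphi_1<M\varphi_1\le\pi-\varphi_1$ and $\cos^M\varphi_1\ge1-\pi\varphi_1/2$. For small $d$ and $1\le k<M$, the first fraction in (17) is at least $1/2$ at $\varphi_1$. At the other eigenvalues its modulus is at most $\max(2,\varepsilon^{-1/2})$. Thus $q_{n,k}>0$ for $k<M$ if $d_0$ is small enough.

The second fraction in (17) is nonnegative at every eigenvalue. Keeping only $\varphi_1$, we obtain
$$\omega_n\ge\frac{\varepsilon K_{nn}}{L_{nn}}\Big(1-\frac d\varepsilon\Big)\big(1+\cos^M\varphi_1\cos2\varphi_1\big).$$
Since $\|L\|\le2d$, we have $K_{nn}\ge L_{nn}/(\varepsilon+2d)$. As $\varphi_1\le C\sqrt d$, the claim follows. ■

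Extend $O_n$ linearly to $\mathbf 1^\perp$. Write $z\leadsto z'$ if $z'$ is a limit of vectors obtained from $z$ by finitely many maps $O_n$ and $R_j^s$ with $|s|\le1$. This relation is transitive, because the maps are continuous.

For $j<m$, let $E_j^s(z)$ be the unique point of $z+\operatorname{span}\{\mu_1,\dots,\mu_j\}$ whose first $j$ entries are $(0,\dots,0,s)$. We say that bus $j$ has *strength* $s>0$ if $z\leadsto E_j^{s}(z)$ and $z\leadsto E_j^{-s}(z)$ for every $z\in\mathbf 1^\perp$. Bus 1 has strength 1.

*Lemma 8 (Amplification):* Let $d\le d_0$ and $j<n<m$. Suppose that no link joins a bus below $n$ to a bus above $n$, and put $\pi_n=\sum_{l>n}w_{nl}/L_{nn}$. If bus $j$ has strength $s$, then bus $n$ has a strength
$$s'\ge s\,\frac{\pi_n-C\sqrt d}{1-\pi_n+C\sqrt d}.\tag{18}$$

*Proof:* Let $\psi_i$ be the probability that the chain $P$, started at $i$, is at $n$ when it first lies in $\{n,\dots,m\}$. Put $\xi(z)=\psi^Tz$. Since $(K\psi)_i=0$ for $i<n$, the value of $\xi$ is unchanged by moves along $\mu_1,\dots,\mu_{n-1}$. Moreover,
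$$\frac1{K_{nn}}\sum_{l>n}P_{nl}\le\xi(\mu_n)=\frac1{K_{nn}}\sum_lP_{nl}(1-\psi_l)\le1.$$
Thus $\kappa=\omega_n\xi(\mu_n)-1$ lies in $(-1,1)$.

Fix $\sigma\in\{\pm1\}$. Applying $E_j^{\sigma s},R_{j+1}^0,\dots,R_{n-1}^0$ cyclically is block Gauss–Seidel for a positive definite system. In the limit, $z_j=\sigma s$ and the other entries below $n$ vanish, so $z_n=\xi-\sigma s\psi_j$. Applying $O_n$ then changes $\xi$ to
$$-\kappa\xi+(1+\kappa)\sigma s\psi_j.$$
Repeat this round with alternating signs $\sigma$. The value of $\sigma\xi$ at the end of a round converges to
$$s'=s\,\psi_j\,\frac{1+\kappa}{1-\kappa}.$$
After any round, Gauss–Seidel with $R_1^0,\dots,R_{n-1}^0$ leads to a vector whose first $n$ entries are $(0,\dots,0,\xi)$. All displacements lie in $\operatorname{span}\{\mu_1,\dots,\mu_n\}$, so bus $n$ has strength $s'$.

It remains to estimate $\psi_j$ and $\kappa$. The chain $P$ is the continuous-time walk with jump rates $w_{il}$, observed at the times of a Poisson process of rate $\varepsilon$. Started at $j$, this walk reaches $n$ before any higher bus. It is then observed before its next jump with probability at least $\varepsilon/(\varepsilon+d)$. Hence $\psi_j\ge\varepsilon/(\varepsilon+d)$.

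Considering one jump followed by an observation gives $P_{nl}\ge\varepsilon w_{nl}/(\varepsilon+d)^2$ for $l\neq n$. Also $K_{nn}\le L_{nn}/\varepsilon$. By Lemma 7, $\kappa\ge2\pi_n-1-C\sqrt d$, and (18) follows. ■

*Lemma 9 (Boundedness):* Under Assumptions 1–3, DuSPA satisfies
$$\sup_k\|p_k-p_0\|_H\le(Ch)^{2m}\sup_k\|p_k^*-p_0\|_H.$$

*Proof:* See Appendix B. ■

### B. Main Result

We use two families of networks.

- The *triangle chain* has $m=3J+1$ buses. For $1\le l\le J$, it has a triangle on $\{3l-1,3l,3l+1\}$ and a link $(3l-2,3l-1)$. Every link has weight $\alpha$, as in the constant-weight protocol used in [1, Sec. V].
- The *alternating path* has $w_{i,i+1}=\alpha^2$ for odd $i$ and $w_{i,i+1}=\alpha$ for even $i$.

*Theorem 10:* Under Assumption 2, $G_i(1)\le(Ch)^{2m+1}$ on every network. Conversely, there is a constant $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, both families satisfy Assumption 2 and
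$$\max_iG_i(1)\ge\begin{cases}1.9^{(m-1)/3}&\text{on the triangle chain},\\ (c/\sqrt\alpha)^{\lfloor(m-1)/2\rfloor}&\text{on the alternating path}.\end{cases}\tag{19}$$
These lower bounds remain valid when the data are required to have any prescribed dwell time $D$.

*Proof:* The upper bound follows from Lemma 9, since $\|p_k^*\|_H\le C\sqrt{mh}\,\delta\le Ch\delta$.

In both families $d\le3\alpha$. Thus $d\le d_0$ and $W\succeq\beta I$ for small $\alpha$.

On the triangle chain, apply Lemma 8 successively to the buses $n=3l-1$, starting from $j=1$. Each has $\pi_n=2/3$, so the factor in (18) exceeds $1.9$ for small $\alpha$. On the alternating path, apply it to the even buses $n<m$. Each has $\pi_n=1/(1+\alpha)$, so the factor is at least $c/\sqrt\alpha$.

If bus $n$ has strength $s$, some finite composition of the maps $R_j^{s_0}$, $|s_0|\le1$, and $O_j$ takes $0$ to a vector whose $n$-th entry is arbitrarily close to $s$. Each map is the limit of DuSPA under one fixed configuration, which has a KKT pair with $\lambda=0$ and $\|z^*\|_\infty\le1$. By nonexpansiveness, holding each configuration long enough, and for at least $D$ steps, approximates the composition to any accuracy with $\delta=1$. ■

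*Remark 3:* On the triangle chain with fixed $\alpha$ we have $h=O(m^2)$. A polynomial fading window therefore lowers the gain from $2^{\Omega(m)}$ to $O(m^2)$. On the alternating path with $\alpha=1/m$ we have $h\le m^4$, and Theorem 10 gives $\max_iG_i(1)=m^{\Theta(m)}$.

*Remark 4:* The lower bounds in Theorems 6 and 10 persist when all solutions are unique. Each uses a finite schedule, so we can add $az_i^2/2$ to every $f_i$ with an arbitrarily small effect on the trajectory. Every problem then has a unique KKT pair, and we may take $\delta=1+2\gamma a$. Wide finite capacity limits can be added as well. The admissible curvature $a$ depends on the schedule, so these are worst-case statements about nearly flat costs.

## V. APPLICATIONS TO DISTRIBUTED ECONOMIC DISPATCH

We return to the example of Section II-A, under Assumptions 1–3.

### A. Scheduled Plug-and-Play

If generator $i$ is only switched on and off, the last line of (3) becomes
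$$z_{i,k+1}=\eta_{i,k}F_i^{\rm on}(z_{i,k},\hat x_{i,k+1})-(1-\eta_{i,k})\,l_i,$$
where $\eta_{i,k}$ is the fraction of the last $N$ steps in which it was scheduled on. One proximal evaluation per step is enough. By Remark 1, this suits scheduled disconnections rather than sudden trips.

Let $N\ge C_0B^3$. By (6) and (14), the total power mismatch satisfies
$$|\mathbf 1^Tz_k|\le C\sqrt m\,BN^{-1/3}\delta$$
at all times, however often the schedule changes. By (9) and (13), the signed mismatch accumulated over any time interval is at most $Cm\sqrt h\,\delta$ in absolute value.

### B. Ramped Limits and Small Devices

Theorem 6(b) covers two cases without changing the algorithm.

First, suppose that the costs are fixed and every capacity limit moves by at most $\rho_0$ per step. Then (15) holds with $\rho=\sqrt m\,\rho_0$, and the bound (16), optimized over $\theta$, tends to $\Gamma_i\delta$ as $\rho_0\to0$.

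Second, suppose that the only units whose data change are confined at all times to $[z_{i,0}-\delta,z_{i,0}+\delta]$. Then (15) holds with $\rho=2\sqrt m\,\delta$. Such devices may switch abruptly and in any order, and bus $i$ still moves by at most $C\Gamma_im^{3/2}h^2\delta$.

## VI. CONCLUSION

For scalar decisions on a fixed undirected network, DuSPA stays bounded under arbitrary changes of convex costs whose primal-dual solutions stay near the initial one. Its gain can nevertheless be exponential in the number of buses, and no dwell time prevents this. Fading reduces the gain, in the limit, to the network constant $\Gamma_i$, which equals $m-1$ on vertex-transitive networks. We have no closed form for $\Gamma_i$ in general. The window length $C_0m^{3/2}h^3$ is sufficient, and we do not claim that it is necessary.

## APPENDIX A: PROOF OF LEMMA 1

Consider a step $p^+=T_kp$. Then $q\in\nabla f_k(z)+\partial g_k(z^+)$, and (3) gives
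$$\begin{aligned}
W(x-x^+)-\tau(z-z^+)&=\tau(z^+-y^+),\\
\tau^2L^+(y-y^+)&=\tau(x^+-\bar x^+\mathbf 1),\\
-\tau(x-x^+)+\tfrac\tau\gamma(z-z^+)&=\tau(q-x^+).
\end{aligned}$$
Let $[\,\cdot\,]$ denote the difference between the values of a quantity for two initial states. Pair the three differenced identities with $[x^+]$, $[y^+]$ and $[z^+]$, and add. The cross terms cancel. Monotonicity of $\partial g_k$ and cocoercivity of $\nabla f_k$ give
$$\langle[p-p^+],[p^+]\rangle_H=\tau\langle[q],[z^+]\rangle\ge\tau\langle[\nabla f_k(z)],[z^+]\rangle\ge-\tfrac{\tau L_f}4\|[z-z^+]\|^2.$$
By Assumption 2, every state satisfies $\|p\|_H^2\ge(\tau/\gamma-\tau^2/\beta)\|z\|^2\ge\tau L_f\|z\|^2$. So the right side is at least $-\frac14\|[p-p^+]\|_H^2$, which is (4) for $T_k$. Maps of the form $\frac13I+\frac23T'$ with $T'$ nonexpansive form a convex set, so (4) also holds for $S_k$. ■

## APPENDIX B: PROOF OF LEMMA 9

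Distances and adjoints are taken with respect to $H$. We reduce the problem to finitely many linear maps and then bound the length of their orbits. Finite length of such orbits is known in related settings [10], [11]. What we need is an explicit bound whose exponent is the dimension $m$, although there are $3^m$ maps.

*Step 1: Reduction.* By (10),
$$p_{k+1}=M_kp_k+(I-M_k)p_k^*,\tag{20}$$
where the linear map $M_k$ consists of the first two lines of (3) and
$$z_i^+=b_i\big((1-\gamma a_i)z_i+\gamma\hat x_i\big).$$
The pair $(b_i,a_ib_i)$ lies in the triangle with vertices $(0,0)$, $(1,0)$ and $(1,L_f)$. So $M_k$ is a convex combination of *vertex maps*. These are the DuSPA maps in which each bus is pinned at $0$, free, or *damped*, meaning $f_i=L_fz_i^2/2$ and $g_i=0$.

For fixed vectors $p_k^*$, the solution $p_n$ of (20) is affine in each $M_k$ separately. It therefore suffices to bound $\|p_n\|_H$ when every $M_k$ is a vertex map.

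*Step 2: Geometry of the vertex maps.* For a set $J$ of buses, let $U_J$ be the space of rest states supported on $J$. Let $U_\circ=\operatorname{span}\{(\mathbf 1,0,0)\}$. These spaces form a family $\mathcal U$ that contains $\{0\}$, is closed under intersection, and has dimensions at most $m-1$. The fixed space of a vertex map is $U_\circ$ if all buses are pinned. Otherwise it is $U_J$, where $J$ is the set of free buses.

We claim that, with $\chi=Ch\ge1$, all $U,U'\in\mathcal U$ and all vertex maps $M$ satisfy
$$\operatorname{dist}(p,U\cap U')\le\chi\big(\operatorname{dist}(p,U)+\operatorname{dist}(p,U')\big),\tag{21}$$
$$\operatorname{dist}(p,\operatorname{Fix}M)\le\chi\|p-Mp\|_H.\tag{22}$$

For (21), let $z\in U_J$ and $z'\in U_{J'}$ be the rest states nearest to $p$. The entries of $z$ outside $J\cap J'$ have $\ell_1$-norm at most $\sqrt m\|z-z'\|$. Set them to zero, and adjust one entry in $J\cap J'$, if there is one, to restore a zero sum. By (2), this moves the rest state by at most $C\sqrt h\|z-z'\|$. For the pair $U_\circ,U_J$, the norm of a point of $U_\circ$ is at most $C$ times its distance to $U_J$, as one sees from the $x$-components. This proves (21).

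For (22), put $p^+=Mp$, $s=\|p-p^+\|_H$ and $\sigma=\sqrt{h/m}\ge1$. By (2) and (6),
$$\|y^+-z^+\|\le Cs,\qquad|\mathbf 1^Tz^+|\le C\sqrt m\,s,\qquad|x_i^+-\bar x^+|\le C\sigma s.$$
Pinned buses have $z_i^+=0$, free buses have $|x_i^+|\le Cs$, and damped buses have $|x_i^+-L_fz_i^+|\le Cs$. There are three cases.

- If all buses are pinned, then $\operatorname{dist}(p^+,U_\circ)\le C\sqrt h\,s$, which gives (22).
- If some bus is free, then $|\bar x^+|\le C\sigma s$.
- If no bus is free and $n_d\ge1$ buses are damped, summing over them gives $n_d|\bar x^+|\le C(\sqrt m+n_d\sigma)s$.

In the last two cases, $\|x^+\|\le Chs$ and $\sum_{i\notin J}|z_i^+|\le Cm\sigma s$. Zeroing and adjusting entries of $z^+$ as above gives a rest state $z'\in U_J$ with $\|z^+-z'\|_1+\|y^+-z'\|_1\le Cm\sigma s$. By (2), $\operatorname{dist}(p^+,U_J)\le Chs$, which proves (22).

The adjoint $M^\dagger$ also has the form $\frac13I+\frac23T'$ with $T'$ nonexpansive, so it satisfies (4). A linear nonexpansive map and its adjoint have the same fixed space. Moreover, $I-M$ and $I-M^\dagger$ have the same singular values. Hence (22) holds for $M^\dagger$ too.

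*Step 3: Length of orbits.* Put $b=2\chi$ and $t=1/(32\chi^2)$. For $0\le j<m$, define
$$V_j(p)=\min\big\{b^{\dim U}\operatorname{dist}(p,U):U\in\mathcal U,\ \dim U\le j\big\},\qquad V=\sum_{j=0}^{m-1}(t/b)^jV_j.$$
The functions $V_j$ are nonincreasing in $j$, each $V_j$ is $b^j$-Lipschitz, and $0\le V(p)\le2\|p\|_H$.

Let $M$ be the adjoint of a vertex map, and suppose $s=\|p-Mp\|_H>0$. Let $n$ be the least index with $V_n(p)\le2\chi^2b^ns$. It exists by (22).

We claim that, for $j\le n$, every minimizer $U$ in $V_j(p)$ lies in $\operatorname{Fix}M$. Otherwise $U\cap\operatorname{Fix}M$ has dimension less than $l=\dim U$, and (21), (22) give
$$V_{l-1}(p)\le b^{l-1}\chi\big(\operatorname{dist}(p,U)+\chi s\big)\le\tfrac12V_{l-1}(p)+\chi^2b^{l-1}s.$$
This contradicts the minimality of $n$.

For such a minimizer, (4) gives $\operatorname{dist}(Mp,U)^2\le\operatorname{dist}(p,U)^2-s^2/2$. So none of $V_0,\dots,V_n$ increases in the step from $p$ to $Mp$.

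Take a minimizer for $V_n(p)$, of dimension $l\le n$. Then $V_l(p)=V_n(p)$, and $V_l$ decreases by at least
$$\frac{b^{2l}s^2}{4V_n(p)}\ge4t\,b^{2l-n}s.$$
Since $tb\le1$, this lowers $V$ by at least $4t^{n+1}s$. The terms with $j>n$ raise $V$ by at most $\sum_{j>n}t^js\le2t^{n+1}s$. Therefore
$$V(p)-V(Mp)\ge2t^m\|p-Mp\|_H.$$
Every orbit of the adjoint vertex maps that starts at a unit vector thus has length at most $t^{-m}$.

*Step 4: Duality.* For a unit vector $v$, (20) and $p_0=0$ give
$$\langle v,p_n\rangle_H=\sum_{k<n}\big\langle(I-M_k^\dagger)M_{k+1}^\dagger\cdots M_{n-1}^\dagger v,\ p_k^*\big\rangle_H.$$
Up to sign, the first arguments are the successive steps of one such orbit. Hence $\|p_n\|_H\le(32\chi^2)^m\sup_k\|p_k^*\|_H$. ■

## REFERENCES

[1] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "A dual splitting approach for distributed resource allocation with regularization," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 1, pp. 403–414, 2019.

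[2] J. M. Hendrickx and M. G. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," arXiv:2009.05445, 2020.

[3] C. Monnoyer de Galland, R. Vizuete, J. M. Hendrickx, E. Panteley, and P. Frasca, "Random coordinate descent for resource allocation in open multi-agent systems," arXiv:2205.10259, 2022.

[4] T. T. Doan, "Distributed time-varying resource allocation in open networks," arXiv:2611.31560, 2026.

[5] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "Optimization and learning in open multi-agent systems," arXiv:2501.16847, 2025.

[6] A. Simonetto, "Time-varying convex optimization via time-varying averaged operators," arXiv:1704.07338, 2017.

[7] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Optimization in open networks via dual averaging," arXiv:2105.13348, 2021.

[8] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

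[9] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," arXiv:2506.22553, 2025.

[10] A. Vladimirov, L. Elsner, and W.-J. Beyn, "Stability and paracontractivity of discrete linear inclusions," *Linear Algebra Appl.*, vol. 312, pp. 125–134, 2000.

[11] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516, 2019.

[12] D. Coppersmith, P. Tetali, and P. Winkler, "Collisions among random walks on a graph," *SIAM J. Discrete Math.*, vol. 6, no. 3, pp. 363–374, 1993.

[13] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[14] H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, "The proximal average: Basic theory," *SIAM J. Optim.*, vol. 19, no. 2, pp. 766–785, 2008.

[15] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, no. 2, pp. 460–479, 2013.

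[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
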